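# Which Tubes Are Center-Outward Quantile Regression Tubes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The center-outward quantile regression of del Barrio, González-Sanz and Hallin (2022) describes a $d$-dimensional response through a family of nested tubes. We ask which families can occur and how accurately they identify the model. For tubes with convex sections, the absence of crossing is the only constraint. Every nested, right-continuous family of compact convex sets is the family of center-outward quantile regions of exactly one distribution, whose potential is given by an explicit formula. This holds however the orders are attached to the sets, and no nonconvex family has that property. The distribution has a density under a spacing condition that allows corners. For arbitrary regions, convex or not, a Pompeiu–Hausdorff error $\varepsilon$ produces an error of order at most $\varepsilon^{1/3}$ in the quantile map and in the distribution. The exponent $1/3$ is optimal in every dimension $d\ge2$.

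## 1. Introduction

### 1.1. Non-crossing quantiles, with one output and with several

Single-output quantile regression (Koenker and Bassett, 1978) can be carried out entirely in terms of curves. Any family of non-crossing curves indexed by $\tau\in(0,1)$ defines exactly one conditional distribution, and moving the curves by $\varepsilon$ moves that distribution by at most $\varepsilon$ in Wasserstein distance. This is why a model can be specified through its quantile curves, and why a plot of those curves loses no information.

For a response $Y$ in $\mathbb R^d$ and covariates $X$ in $\mathbb R^m$, del Barrio, González-Sanz and Hallin (2022) replace curves with tubes. Following Chernozhukov et al. (2017) and Hallin et al. (2021), they push the spherical uniform distribution to the law of $Y$ given $X=x$ by the gradient of a convex function. The image of the ball of radius $\tau$ is the conditional quantile region of order $\tau$. As $x$ varies, it sweeps out the regression tube of order $\tau$. The tubes never cross, and they are what the authors plot and interpret.

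A plot of the tubes, however, does not show which point of a sphere is sent to which point of a contour. Two questions follow.

1. *Is every family of non-crossing tubes the family of regression tubes of some model?*
2. *If two models have nearly the same tubes, how close are they?*

One might expect hidden compatibility conditions, since a single convex gradient must send each of a continuum of spheres onto a prescribed surface. The analogous problem for sublevel sets does have such conditions: nested convex sets need not be the sublevel sets of any convex function (de Finetti, 1949; Fenchel, 1953).

We show that for convex sections there are no conditions at all (Theorem 3.1). Centers, shapes and orientations may vary freely with $\tau$ and $x$, as long as the sets are nested. Nonconvex sections, in contrast, impose explicit inequalities on their own orders (Theorem 3.3). The answer to the second question is a cube-root bound, which needs neither convexity nor densities and cannot be improved (Theorems 3.4 and 3.5).

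The uniqueness part of Theorem 3.1 is known in another language. Quantile regions are the sublevel sets of the slope of a convex function, and the slope determines the function (Boulmezaoud, Cieutat and Daniilidis, 2018; Pérez-Aros, Salas and Vilches, 2021). Our contributions are existence, absolute continuity, the converse, and the sharp modulus of continuity. Section 5.1 compares them with that literature.

### 1.2. Outline of the paper

Section 2 fixes notation. Section 3 states the results on existence and stability, and Section 4 applies them to regression. Section 5 discusses related work and the questions left open. All proofs are in the Appendix.

## 2. Center-outward regions, tubes, and nests

### 2.1. Notation

Throughout, $d\ge2$. We write $\mathbb S_d$ for the open unit ball, $\mathcal S_{d-1}$ for the unit sphere, $B_\tau$ for the closed centered ball of radius $\tau$, and $\ell_d$ for Lebesgue measure. The spherical uniform distribution $\mathrm U_d$ has density $\rho(u)=|u|^{1-d}/|\mathcal S_{d-1}|$ on $\mathbb S_d$, so that $\mathrm U_d(B_\tau)=\tau$. The Pompeiu–Hausdorff distance is $d_\infty$, and $W_p$ is the Wasserstein distance of order $p$.

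A *potential* is a convex function $\varphi:\mathbb S_d\to\mathbb R$ with $\varphi(0)=0$. By McCann (1995), every probability distribution $\mathrm P$ on $\mathbb R^d$ equals $\nabla\varphi\#\mathrm U_d$ for exactly one potential. We use the following standard facts (Rockafellar, 1970, Sections 23–25). The subdifferential $\partial\varphi$ is nonempty, locally bounded and has a closed graph. It is also monotone:
$$\langle y-z,u-v\rangle\ge0\qquad\text{for } y\in\partial\varphi(u),\ z\in\partial\varphi(v).$$
If potentials converge locally uniformly, their gradients converge almost everywhere.

### 2.2. Regions, contours, and nests

The center-outward *region* and *contour* of order $\tau\in[0,1)$ of $\mathrm P$ are
$$\mathbb C_{\mathrm P}(\tau)=\partial\varphi(B_\tau),\qquad \mathcal C_{\mathrm P}(\tau)=\partial\varphi(\tau\mathcal S_{d-1}).$$
When $\mathrm P$ is the law of $Y$ given $X=x$, we write $\mathbb C_\pm(\tau\,|\,x)$ for the region. The *regression tube* of order $\tau$ is $\{(x,y):y\in\mathbb C_\pm(\tau\,|\,x)\}$.

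**Definition 2.1.** A *nest* is a family $(K_\tau)_{\tau\in[0,1)}$ of nonempty compact subsets of $\mathbb R^d$ such that $K_\tau=\bigcap_{t>\tau}K_t$ for all $\tau$. It is *convex* if all its members are. In that case, we write $h(\tau,v)=\max_{y\in K_\tau}\langle y,v\rangle$.

The definition expresses non-crossing, together with a right-continuity convention. The regions of any distribution form a nest, because $\partial\varphi$ is locally bounded and has a closed graph.

To obtain a density, we require the contours to move outward with speed bounded below and acceleration bounded above. The sets themselves need not be smooth or strictly convex.

**Assumption (S).** *For all $0<a<b<1$, there is an $L\ge1$ such that, for every $\theta\in\mathcal S_{d-1}$,*
$$\partial_\tau h(\tau,\theta)\ge1/L\quad\text{and}\quad\partial_\tau^2h(\tau,\theta)\le L$$
*on $(a,b)$, in the sense of distributions.*

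## 3. From regions to distributions

### 3.1. Existence of a distribution with prescribed regions

**Theorem 3.1.** *For every convex nest $(K_\tau)$, there is exactly one distribution $\mathrm P$ such that $\mathbb C_{\mathrm P}(\tau)=K_\tau$ for all $\tau\in[0,1)$. Its potential is*
$$\varphi(u)=\inf\Big\{\sum_{j=1}^k h\big(|v_j|,\,v_j-v_{j-1}\big):\ k\ge1,\ v_0,\dots,v_k\in\mathbb S_d,\ v_0=0,\ v_k=u\Big\}.\tag{3.1}$$

The quantile map is usually not a radial rescaling. For instance, the squares $[-\tau,\tau]^2$ are the regions of the distribution with quantile map
$$\nabla\varphi(r\cos\vartheta,r\sin\vartheta)=r\Big(1,\ \sin\vartheta\,\Big[\sqrt2+\log\frac{\tan(\pi/8)}{\tan(|\vartheta|/2)}\Big]\Big),\qquad|\vartheta|\le\frac\pi4,\tag{3.2}$$
extended by symmetry. This is verified in Step 2 of the proof of Theorem 3.5.

A nest may stall or consist of lower-dimensional sets, so $\mathrm P$ can be singular. The next result gives conditions for exact probability contents and for a density.

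**Theorem 3.2.** *Let $(K_\tau)$ and $\mathrm P$ be as in Theorem 3.1.*

*(i) If $K_s\subset\operatorname{int}K_t$ whenever $s<t$, then $\mathrm P(K_\tau)=\tau$ for all $\tau$.*

*(ii) Under Assumption (S), $\mathrm P$ is absolutely continuous.*

Center-outward regions need not be convex. Convexity is nevertheless exactly the condition under which the orders can be chosen freely.

**Theorem 3.3.** *(i) Let $\mathrm P$ be arbitrary and $0<s<t<1$. If $\mathbb C_{\mathrm P}(s)$ lies in a ball of radius $M$, then every point of its convex hull is within distance*
$$\frac{Ms}{\sqrt{t^2-s^2}}$$
*of $\mathbb C_{\mathrm P}(t)$.*

*(ii) A nest $(K_\tau)$ is convex if and only if, for every increasing bijection $\sigma$ of $[0,1)$, the sets $K_{\sigma(\tau)}$ are the regions of some distribution.*

Thus a drawing of two nested banana-shaped regions restricts their orders. If the convex hull of the inner one has a point at distance $\mu$ from the outer one, then $s/t\ge\mu/\sqrt{\mu^2+M^2}$. A drawing of nested convex regions only tells us which order is the larger.

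### 3.2. Sharp stability in Pompeiu–Hausdorff distance

No convexity is assumed in this subsection.

**Theorem 3.4.** *Let $\mathrm P$ and $\tilde{\mathrm P}$ have potentials $\varphi$ and $\tilde\varphi$, and let $r\in(0,1)$. Suppose that their regions of order $r$ lie in a common ball of radius $M$. Suppose also that, for each $\tau\in(0,r]$, their regions of order $\tau$, or their contours of order $\tau$, are within $d_\infty$-distance $\varepsilon$. Then*
$$|\varphi(u)-\tilde\varphi(u)|\le3M^{1/3}\varepsilon^{2/3}|u|\qquad\text{for }u\in B_r,\tag{3.3}$$
$$\int_{B_r}|\nabla\varphi-\nabla\tilde\varphi|^2\,d\mathrm U_d\le12\,d\,r\,M^{4/3}\varepsilon^{2/3}.\tag{3.4}$$
*In particular, any two distributions supported in a ball of radius $M$ satisfy*
$$W_2(\mathrm P,\tilde{\mathrm P})\le\sqrt{12d}\;M^{2/3}\Big(\sup_{0<\tau<1}d_\infty\big(\mathbb C_{\mathrm P}(\tau),\mathbb C_{\tilde{\mathrm P}}(\tau)\big)\Big)^{1/3}.\tag{3.5}$$

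The first two bounds are local. They use no region of order above $r$, and hence no moment assumption.

**Theorem 3.5.** *For every $d\ge2$, there is a $c>0$ with the following property. For all sufficiently small $\varepsilon>0$, there are absolutely continuous distributions $\mathrm P,\tilde{\mathrm P}$ on the unit ball whose regions and contours of every order are within $d_\infty$-distance $\varepsilon$, while*
$$W_1(\mathrm P,\tilde{\mathrm P})\ge c\,\varepsilon^{1/3}.$$

The exponent in (3.5) is therefore optimal, even if $W_2$ is replaced by $W_1$. It drops from $1$ on the line to $1/3$ in the plane, and stays there in all higher dimensions.

In the example, the regions are close to polygons with about $1/b$ sides and a thin spike at each vertex. Moving a fixed fraction of the mass by a distance of order $b$ only changes the lengths of the spikes, by an amount of order $b^2$. A small oscillation of the potential then restores those lengths, leaving a discrepancy of order $b^3$.

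## 4. Consequences for regression

### 4.1. Specifying a model through its tubes

**Corollary 4.1.** *For each $x\in\mathbb R^m$, let $(K_\tau(x))$ be a convex nest, with $x\mapsto K_\tau(x)$ Borel for each $\tau$. For any given law of $X$, there is exactly one joint law of $(X,Y)$ such that, for almost every $x$,*
$$\mathbb C_\pm(\tau\,|\,x)=K_\tau(x)\qquad\text{for all }\tau.$$
*If the nests satisfy the condition of Theorem 3.2(i), the tube of order $\tau$ has conditional and unconditional probability $\tau$.*

Here are two applications.

(i) *Linear tubes.* Take nonnegative covariates and convex nests $(K^0_\tau),\dots,(K^m_\tau)$. The Minkowski combination
$$K_\tau(x)=K^0_\tau+x_1K^1_\tau+\dots+x_mK^m_\tau$$
always defines a model. For intervals, this is linear quantile regression at all orders. Carlier, Chernozhukov and Galichon (2016) impose linearity on the quantile map, whereas here it is imposed on the regions.

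(ii) *Depth tubes.* Conditional halfspace depth regions (Hallin et al., 2015) are nested, compact and convex. Index them by $\tau$ in any increasing, right-continuous way. They are then exactly the center-outward regions of a unique conditional law, which need not be the one they came from.

### 4.2. Reading a model from its tubes

Center-outward regions are equivariant under translations, dilations and orthogonal maps. By Theorem 3.4 with $\varepsilon=0$, they determine the distribution whether or not they are convex. Hence $(Y-\mu(X))/\sigma(X)$, for a positive scale function $\sigma$, is independent of $X$ if and only if the sets $(\mathbb C_\pm(\tau\,|\,x)-\mu(x))/\sigma(x)$ do not depend on $x$, outside a null set. Likewise, a conditional law whose regions are concentric balls is spherical.

For $\varepsilon>0$, Theorem 3.4 quantifies these diagnostics. It also turns any estimator of convex, non-crossing tubes into an estimator of the conditional quantile map, through (3.1). A Pompeiu–Hausdorff error $\varepsilon_n$, uniform over the orders up to $r$, gives an $L^2$ error $O(\varepsilon_n^{1/3})$ on $B_r$.

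## 5. Some concluding remarks

### 5.1. Relation to the literature on slopes of convex functions

Let $\psi(y)=\sup_{u\in\mathbb S_d}\{\langle u,y\rangle-\varphi(u)\}$, and let $s_\psi(y)=\operatorname{dist}(0,\partial\psi(y))$ be its slope. Then $\mathbb C_{\mathrm P}(\tau)=\{s_\psi\le\tau\}$. Prescribing the regions amounts to finding a convex solution of an eikonal equation with a lower semicontinuous right-hand side.

Uniqueness of such solutions is due to Boulmezaoud, Cieutat and Daniilidis (2018) in the smooth case and to Pérez-Aros, Salas and Vilches (2021) in general. The former authors also show that a smooth function bounded from below is convex if its squared slope is convex; see Boulmezaoud, Daniilidis and Lê (2026) for a recent development. Convexity of viscosity solutions is studied by Alvarez, Lasry and Lions (1997). Theorem 3.1 constructs a convex solution from convexity of the sublevel sets alone, with no continuity assumption.

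Daniilidis and Drusvyatskiy (2023) bound the difference of two convex functions in terms of the uniform distance between their slopes. Pompeiu–Hausdorff closeness of regions gives no control of that distance, since slopes can jump. Daniilidis, Salas and Tapia-García (2023) treat epigraphical convergence of slopes, which suits this setting, and prove a qualitative convergence theorem. Theorems 3.4 and 3.5 give the exact rate in terms of sublevel sets.

The dependence of a transport map on its target distribution is a different stability problem; see Delalande and Mérigot (2023), and OpenAI (2026), where an exponent $1/3$ also arises. Our passage from (3.3) to (3.4) is a weighted form of an interpolation argument for convex functions that is standard in that literature.

### 5.2. Conclusions and open questions

Convex center-outward tubes can be prescribed as freely as univariate quantile curves. Tubes of any shape identify the model, but much less stably than curves do.

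Three questions remain open. We do not know the best exponent in (3.5) when both nests are convex, since our extremal regions are slightly nonconvex. We do not know whether the acceleration bound in Assumption (S) can be dropped. Finally, for a given nonconvex nest with given orders, Theorem 3.3(i) provides only a necessary condition.

## Appendix

### A.1. Proofs for Sections 3.1 and 4

We use three lemmas, proved in Section A.3. The first is a comparison principle.

**Lemma A.1.** *Let $r\in(0,1)$ and $\varepsilon\ge0$. Suppose that $\mathcal C_{\mathrm P}(\tau)\subset\mathbb C_{\tilde{\mathrm P}}(\tau)+B_\varepsilon$ for all $\tau\in(0,r]$. Then, for $\lambda\in(0,1)$ and $u\in B_r$,*
$$\frac{\varphi(\lambda u)}{\lambda}\le\tilde\varphi(u)+\frac{\varepsilon|u|}{\sqrt{1-\lambda^2}}.$$

Taking $\varepsilon=0$ and letting $\lambda\uparrow1$ shows that two distributions with the same regions have the same potential.

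**Lemma A.2.** *Let $(K_\tau)$ be a nest and let $\varphi_n$ be potentials. Suppose that, whenever $0\le s<\tau<t<1$ and $\varepsilon>0$,*
$$K_s\subset\partial\varphi_n(B_\tau)+B_\varepsilon\quad\text{and}\quad\partial\varphi_n(B_\tau)\subset K_t+B_\varepsilon$$
*for all large $n$. Then $\varphi_n$ converges locally uniformly to a potential $\varphi$ with $\partial\varphi(B_\tau)=K_\tau$ for all $\tau$.*

**Lemma A.3.** *Let $(K_\tau)$ be a convex nest such that $h$ is smooth on $(0,1)\times\mathcal S_{d-1}$, with $\partial_\tau h>0$. Suppose that $\partial K_\tau$ is smooth with positive curvature for $\tau>0$, and that $K_\tau=B_{c\tau}$ for some $c>0$ and all small $\tau$. Then:*

*(i) the function $R$ equal to $\tau$ on $\partial K_\tau$ is smooth away from $0$, and $\nabla R=\theta/\partial_\tau h(\tau,\theta)$ at the point of $\partial K_\tau$ with outer normal $\theta$;*

*(ii) there is a smooth potential $\varphi$ with $D^2\varphi>0$ and $\nabla\varphi(\tau\mathcal S_{d-1})=\partial K_\tau$ for all $\tau$.*

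**Proof of Theorem 3.1.** Uniqueness follows from Lemma A.1. For existence, we first realize a piecewise constant nest.

Fix $n\ge2$. For $j\ge0$, put $\tau_j=1-(1-1/n)^j$, $L_j=K_{\tau_{j+1}}$ and $h_j=h(\tau_{j+1},\cdot)$. Define finite convex functions on $\mathbb R^d$ by
$$f_0=h_0,\qquad f_j(u)=\min_{|v|\le\tau_j}\{f_{j-1}(v)+h_j(u-v)\}.$$
We claim that
$$\partial f_j(\mathbb R^d)=\partial f_j(B_{\tau_j})=L_j,\qquad\text{and}\qquad f_j=f_{j-1}\ \text{ on }B_{\tau_j}\ \text{ if }j\ge1.\tag{A.1}$$
For $j=0$, this is a basic property of support functions. Let $j\ge1$.

Since $f_j(u+w)\le f_j(u)+h_j(w)$, all subgradients of $f_j$ lie in $L_j$. Conversely, take $y\in L_j$ and let $v_*$ minimize $f_{j-1}-\langle y,\cdot\rangle$ on $B_{\tau_j}$. For $v\in B_{\tau_j}$ and any $u$,
$$f_{j-1}(v)+h_j(u-v)\ge f_{j-1}(v)+\langle y,u-v\rangle\ge f_{j-1}(v_*)+\langle y,u-v_*\rangle.$$
As $f_{j-1}(v_*)\ge f_j(v_*)$, this gives $y\in\partial f_j(v_*)$.

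Finally, the subgradients of $f_{j-1}$ lie in $L_{j-1}\subset L_j$, so $f_{j-1}(u)\le f_{j-1}(v)+h_j(u-v)$ for all $u,v$. For $u\in B_{\tau_j}$, the minimum defining $f_j(u)$ is therefore attained at $v=u$. This proves (A.1).

By (A.1), setting $\varphi_n=f_j$ on $B_{\tau_{j+1}}$ consistently defines a potential. Its region of order $\tau\in[\tau_j,\tau_{j+1})$ is $K_{\tau_{j+1}}$, and $\tau<\tau_{j+1}\le\tau+1/n$. Lemma A.2 shows that $\varphi_n$ converges to a potential $\varphi$ with regions $K_\tau$.

It remains to prove (3.1). Call its right-hand side $I(u)$. For any chain $(v_j)$ and any $y_j\in\partial\varphi(v_j)\subset K_{|v_j|}$,
$$\varphi(v_j)-\varphi(v_{j-1})\le\langle y_j,v_j-v_{j-1}\rangle\le h(|v_j|,v_j-v_{j-1}).$$
Summing gives $\varphi\le I$. If $|u|\le\tau_k$, unfolding the recursion gives
$$\varphi_n(u)=\min\Big\{\sum_{j=1}^kh(\tau_j,v_j-v_{j-1}):\ v_0=0,\ |v_j|\le\tau_j,\ v_k=u\Big\}.\tag{A.2}$$
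This is at least $I(u)$, because $h$ is nondecreasing in its first argument. Letting $n\to\infty$ yields $\varphi\ge I$. ∎

**Proof of Theorem 3.2.** (i) It suffices to show that $y\in\partial\varphi(u)$ and $|u|>\tau$ imply $y\notin K_\tau$. Suppose otherwise, and pick $t\in(\tau,|u|)$. Then $y+\mu u\in K_t$ for some $\mu>0$, so $y+\mu u\in\partial\varphi(v)$ for some $v\in B_t$. Monotonicity gives $\langle u,v-u\rangle\ge0$, which is impossible since $|v|<|u|$.

(ii) We smooth the nest and bound the Jacobians of the resulting quantile maps from below, in measure.

*Step 1: smoothing.* Translate so that $0\in K_0$, and set $h(\tau,\cdot)=0$ for $\tau<0$. Let $\alpha_n$ be a smooth probability density supported in $(1/n,2/n)$. Let $\beta_n$ be a smooth probability density on $SO(d)$ supported within distance $1/n$ of the identity. Put
$$h_n(\tau,\theta)=\frac\tau n+\iint h(\tau-s,A\theta)\,\alpha_n(s)\beta_n(A)\,ds\,dA,\qquad\theta\in\mathcal S_{d-1}.$$
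The integral is smooth in $(\tau,\theta)$, nondecreasing in $\tau$, and zero for $\tau\le1/n$. For each $\tau$, it is a support function. The term $\tau/n$ adds a ball, which makes the boundary smooth and positively curved (Schneider, 2014, Section 2.5).

Lemma A.3 therefore provides functions $R_n$ and potentials $\varphi_n$. If $K_\tau\subset B_M$, then on the sphere
$$h(\tau-2/n,\cdot)-M/n\le h_n(\tau,\cdot)\le h(\tau,\cdot)+(M+1)/n.$$
By Lemma A.2, $\nabla\varphi_n\to\nabla\varphi$ almost everywhere.

*Step 2: a convex function with the given level sets.* Fix a shell $E=\{a<|u|<b\}$ with $0<a<b<1$. By Assumption (S) on $(a/2,b)$, there is an $L\ge1$ such that $\partial_\tau h_n\ge1/L$ and $\partial_\tau^2h_n\le L$ on $[a,b]$ for large $n$. Set
$$\kappa=L^2,\qquad V=e^{\kappa R_n},\qquad G(u)=e^{\kappa|u|}.$$
Then $D^2G\ge\mathrm{Id}$ on $E$. On $\{a\le R_n\le b\}$ we have $|\nabla V|\le\kappa e^\kappa L$, and we claim that $D^2V\ge0$ there.

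Let $y$ be such a point, let $\theta$ be the outer normal of its level set, and let $g$ be the inverse of $\tau\mapsto h_n(\tau,\theta)$. Near $y$, we have $V\ge e^{\kappa g(\langle\cdot,\theta\rangle)}$, with equality at $y$. Moreover,
$$(e^{\kappa g})''=\kappa e^{\kappa g}\,\frac{\kappa\,\partial_\tau h_n-\partial_\tau^2h_n}{(\partial_\tau h_n)^3}\ge0.$$
The claim follows.

*Step 3: the Jacobian estimate.* Write $H=D^2\varphi_n$, $J=\det H$ and $Z=(\nabla V)\circ\nabla\varphi_n$. Differentiating $V\circ\nabla\varphi_n=G$ gives $Z=H^{-1}\nabla G$. The cofactor matrix $JH^{-1}$ is divergence-free. Hence, on $E$,
$$\operatorname{div}Z=\operatorname{tr}(D^2V\,H)\ge0,\qquad\operatorname{div}(JZ)=J\operatorname{tr}(H^{-1}D^2G)\ge d\,J^{1-1/d},$$
where the last step is the arithmetic–geometric mean inequality.

For $k>0$, let $F(J)=J/(J+k)$. Since $F-JF'\ge0$,
$$\operatorname{div}(F(J)Z)=F'(J)\operatorname{div}(JZ)+\big(F(J)-JF'(J)\big)\operatorname{div}Z\ge\frac{d\,k\,J^{1-1/d}}{(J+k)^2}.$$
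As $|F(J)Z|\le\kappa e^\kappa L$, the divergence theorem bounds the integral of the left side over $E$, uniformly in $n$ and $k$. The right side is nonnegative, and is at least $k^{-1/d}/8$ where $k/2<J\le k$. Summing over dyadic values of $k$, we obtain
$$\ell_d(E\cap\{J\le k\})\le Ck^{1/d},$$
with $C$ independent of $n$ and $k$.

*Step 4: conclusion.* Let $O$ be a nonempty open set of finite measure. Since $\nabla\varphi_n$ is injective, a change of variables gives
$$\ell_d(E\cap\{\nabla\varphi_n\in O\})\le Ck^{1/d}+\ell_d(O)/k.$$
Choose $k=\ell_d(O)^{d/(d+1)}$. By Fatou's lemma,
$$\ell_d(E\cap\{\nabla\varphi\in O\})\le(C+1)\,\ell_d(O)^{1/(d+1)}.$$
So the preimage under $\nabla\varphi$ of a null set is null in every shell, and $\mathrm P$ is absolutely continuous. ∎

**Proof of Theorem 3.3.** (i) Let $y=\sum_i\lambda_iy_i$ be a convex combination of points $y_i\in\partial\varphi(u_i)$ with $|u_i|\le s$. Let $u$ minimize $\varphi-\langle y,\cdot\rangle$ on $B_t$. If $|u|<t$, then $y\in\mathbb C_{\mathrm P}(t)$. Otherwise, $y=z+\mu u/t$ with $z\in\partial\varphi(u)\subset\mathbb C_{\mathrm P}(t)$ and $\mu\ge0$.

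Monotonicity gives $\langle y_i-z,u\rangle\le s|y_i-z|$. Averaging and using the Cauchy–Schwarz inequality,
$$t^2\mu^2\le s^2\sum_i\lambda_i|y_i-z|^2=s^2\Big(\mu^2+\sum_i\lambda_i|y_i-y|^2\Big)\le s^2(\mu^2+M^2).$$
This is the required bound on $\mu=|y-z|$.

(ii) A relabeled convex nest is a convex nest, so one direction is Theorem 3.1. For the other, fix $0<a<b<1$. For $s\in(0,1/2)$, choose $\sigma$ with $\sigma(s)=a$ and $\sigma(1/2)=b$. Applying (i) and letting $s\downarrow0$ gives $\operatorname{conv}K_a\subset K_b$. Letting $b\downarrow a$ shows that $K_a$ is convex. So is $K_0=\bigcap_{a>0}K_a$. ∎

**Proof of Corollary 4.1.** In view of Theorems 3.1 and 3.2, only measurability needs proof. The minimum (A.2) is a $d_\infty$-continuous function of finitely many of the sets $K_{\tau_j}(x)$. Its limit $\varphi(u\,|\,x)$ is therefore Borel in $x$ and convex in $u$. Its gradient in $u$, set to zero where it does not exist, is jointly Borel. Take $Y=\nabla\varphi(U\,|\,X)$ with $U\sim\mathrm U_d$ independent of $X$. ∎

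### A.2. Proofs for Section 3.2

**Proof of Theorem 3.4.** Translate both distributions so that the ball of radius $M$ is centered. This leaves $\xi=\varphi-\tilde\varphi$ unchanged, and makes both potentials $M$-Lipschitz on $B_r$. Consequently,
$$\varphi(u)-\varphi(\lambda u)/\lambda\le2(1-\lambda)M|u|.$$
Put $\delta=\sqrt{1-\lambda^2}$, so that $1-\lambda\le\delta^2$. Lemma A.1, applied in both directions, gives
$$|\xi(u)|\le(2M\delta^2+\varepsilon/\delta)|u|\qquad\text{for all }\delta\in(0,1).$$
If $0<\varepsilon<M$, the choice $\delta=(\varepsilon/M)^{1/3}$ proves (3.3). If $\varepsilon=0$, let $\delta\downarrow0$. If $\varepsilon\ge M$, (3.3) follows from the Lipschitz bound.

Write $\eta=3M^{1/3}\varepsilon^{2/3}$ and let $E=\{a<|u|<b\}$ with $0<a<b<r$. Suppose first that the potentials are smooth. The density $\rho$ integrates to $1$ over each centered sphere of radius less than $1$. Also, $|\nabla\rho|=(d-1)\rho/|u|$ and $|\nabla(|u|\rho)|=(d-2)\rho$. Integration by parts gives
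$$\int_E|u|\,\rho\,\Delta\varphi\le M(a+b)+(d-2)Mb,$$
and the same bound for $\tilde\varphi$. By convexity, $|\Delta\xi|\le\Delta\varphi+\Delta\tilde\varphi$. Therefore
$$\begin{aligned}\int_E|\nabla\xi|^2\rho&\le\int_{\partial E}|\xi||\nabla\xi|\rho+\int_E|\xi||\nabla\xi||\nabla\rho|+\int_E|\xi||\Delta\xi|\rho\\&\le M\eta\,\big[\,2(a+b)+2(d-1)b+2(a+b)+2(d-2)b\,\big].\end{aligned}$$
For general potentials, mollify at a scale $\omega<r-b$. This preserves convexity and the Lipschitz bound on $B_b$, and replaces $\eta$ by $\eta(1+\omega/a)$ on $E$. Letting $\omega\downarrow0$, then $a\downarrow0$ and $b\uparrow r$, bounds the integral over $B_r$ by $(4d-2)M\eta r$. This proves (3.4).

If the supports lie in a closed ball, so do all regions. Letting $r\uparrow1$ and using the coupling $(\nabla\varphi(U),\nabla\tilde\varphi(U))$, with $U\sim\mathrm U_d$, gives (3.5). ∎

**Proof of Theorem 3.5.** We first work in the plane, with $r=|u|$. Let $N\ge4$ be even and $b=\pi/N$. Let $\nu_j$ and $e_j$ be the unit vectors at angles $2jb$ and $(2j+1)b$. The regular polygon $\Pi=\{y:\langle y,\nu_j\rangle\le1\text{ for all }j\}$ has vertices $e_j/\cos b$. Attach a spike to each vertex:
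$$\Gamma=\partial\Pi\ \cup\ \bigcup_j\Big\{te_j:\ \frac1{\cos b}\le t\le\frac1{\cos^2b}\Big\}.$$
All $O(\cdot)$ terms below have absolute constants as $b\to0$.

*Step 1: the first potential.* Let
$$\varphi_0(u)=\frac{\max_j\langle u,e_j\rangle^2}{2\cos^2b}.$$
At angle $s\in(-b,b)$ from $e_j$, its gradient is $(r\cos s/\cos^2b)\,e_j$. At $r\nu_j$, its subdifferential is a side of $r\Pi$. So its contour of order $\tau$ is $\tau\Gamma$, and its distribution is carried by the union $\mathcal R$ of the rays $\mathbb R_+e_j$.

*Step 2: moving mass onto the sides.* Let $0<\gamma\le b$ and $\beta=b-\gamma$. Divide the plane into *vertex sectors*, where the angle $s$ from some $e_j$ satisfies $|s|\le\beta$, and *side sectors*, where the angle $\vartheta$ from some $\nu_j$ satisfies $|\vartheta|\le\gamma$. On a vertex sector, set
$$\varphi_1(u)=\frac{\langle u,e_j\rangle^2}{2\cos b\cos\beta}.$$
On a side sector, use the coordinates $(p,q)=(r\cos\vartheta,r\sin\vartheta)$ and set
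$$\varphi_1=\tfrac12\big(pr+q^2\Lambda(\vartheta)\big),\qquad\Lambda(\vartheta)=\frac{\tan b}{\sin\gamma}+\log\frac{\tan(\gamma/2)}{\tan(|\vartheta|/2)},$$
extended by continuity to $q=0$. Since $\Lambda'=-1/\sin\vartheta$, differentiation gives
$$\nabla\varphi_1=r\,(1,f(\vartheta)),\qquad f(\vartheta)=\Lambda(\vartheta)\sin\vartheta.$$
For $\vartheta\ne0$, the Hessian has first diagonal entry $\cos\vartheta>0$ and determinant
$$f'(\vartheta)=\Lambda(\vartheta)\cos\vartheta-1\ge\frac{\tan b}{\tan\gamma}-1\ge0.$$

We have $f(\pm\gamma)=\pm\tan b$. Hence, on a ray separating two sectors, both formulas have gradient $re_j/\cos b$. Both are homogeneous of degree two, so their values agree as well. Thus $\varphi_1$ is $C^1$ and has a positive semidefinite Hessian off finitely many rays, which makes it convex.

Its gradient maps the arc of radius $\tau$ in a side sector onto the corresponding side of $\tau\Pi$. For $N=4$ and $\gamma=b$, this proves (3.2). From now on, $\gamma=b/10$ and $b$ is small.

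*Step 3: restoring the spikes.* On a vertex sector, $\nabla\varphi_1/r$ falls short of the tip of the spike by
$$g(s)=\frac1{\cos^2b}-\frac{\cos s}{\cos b\cos\beta}=\frac{b^2-\beta^2+s^2}{2}+O(b^4).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Put $A(s)=\chi(s/b)g(s)$. Since $\beta=0.9\,b$,
$$0\le A\le b^2/4,\qquad A'=O(b),\qquad A''=O(1).$$
On the vertex sectors of the upper half-plane, define
$$\zeta=b^2r^2A(s)\sin\Phi,\qquad\Phi=b^{-2}\log r+4\pi s/b.$$
Set $\zeta=0$ on the rest of that half-plane, and extend it evenly in the second coordinate. Then $\zeta$ is $C^1$, and smooth away from the origin.

By symmetry, it suffices to make the following estimates in the upper half-plane. We have $\partial_r\zeta=rA\cos\Phi+O(b^4r)$ and $r^{-1}\partial_s\zeta=O(b^3r)$. As $u/r=e_j+O(b)$,
$$\nabla\zeta=rA(s)\cos\Phi\;e_j+O(b^3r).\tag{A.3}$$
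The entries of $D^2\zeta$ in the polar frame satisfy
$$|\partial_r^2\zeta|\le\tfrac14+O(b^2),\qquad\partial_r(r^{-1}\partial_s\zeta)=O(b),\qquad r^{-2}\partial_s^2\zeta+r^{-1}\partial_r\zeta=O(b^2).$$
A vector $v$ has radial component $v_1+O(b)|v|$, where $v_1=\langle v,e_j\rangle$. So there are absolute constants $C$ and $C_0$ such that
$$D^2\zeta(v,v)\ge-\tfrac14v_1^2-Cb|v_1||v|-Cb^2|v|^2\ge-\tfrac12v_1^2-C_0b^2|v|^2.$$
On the same sector, $D^2\varphi_1(v,v)\ge v_1^2$. Once $C_0b^2\le1/2$, the $C^1$ function
$$\varphi_2=(1-C_0b^2)\,\varphi_1+\tfrac12C_0b^2|u|^2+\zeta$$
is therefore convex.

*Step 4: the contours are close.* Since $u-\nabla\varphi_1(u)=O(br)$, (A.3) gives $\nabla\varphi_2=T+O(b^3r)$. Here $T=\nabla\varphi_1$ on the side sectors, while on the vertex sectors
$$T=r\,t\,e_j,\qquad t=\frac1{\cos^2b}-g(s)+A(s)\cos\Phi.$$
Fix $r>0$. We check that $t$ ranges exactly over $[1/\cos b,\,1/\cos^2b]$.

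- We have $t\le1/\cos^2b$. Equality holds at some $s\in[-b/4,b/4]$, because $A=g$ there and $\Phi$ runs through a full period.
- For $b/2\le|s|\le\beta$, we have $t=\cos s/(\cos b\cos\beta)\ge1/\cos b$, with equality at $s=\pm\beta$.
- For $|s|\le b/2$, we have $t-1/\cos b\ge\beta^2-b^2/2-s^2+O(b^4)\ge0.06\,b^2+O(b^4)>0$.

Thus $T$ maps the circle of radius $\tau$ onto $\tau\Gamma$. The contours of $\varphi_0$ and $\varphi_2$ are within distance $O(b^3)$ at every order. So are the regions, which are unions of contours.

*Step 5: the distributions are far apart.* For small $b$,
$$f(\gamma/4)=\Big(\frac14+\frac{\log4}{40}+o(1)\Big)b<\frac b3.$$
If $r\ge1/2$ and $u$ is within angle $b/40$ of some $\nu_j$, then $\nabla\varphi_2(u)$ is therefore at distance at least $b/4$ from $\mathcal R$.

In dimension $d$, write $u=(u_1,u')$ and use the potentials $\varphi_i(u_1,|u'|)$ for $i=0,2$. They are convex because $\varphi_i$ is convex and even in its second variable. Their regions and contours are obtained by rotating the planar ones about the first axis, so Step 4 still applies.

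The function $y\mapsto\operatorname{dist}((y_1,|y'|),\mathcal R)$ is $1$-Lipschitz and vanishes almost surely under the first distribution. Under the second, it is at least $b/4$ whenever $|U|\ge1/2$ and the angle between $U\sim\mathrm U_d$ and the first axis is within $b/40$ of a multiple of $2b$. That angle has a continuous density and is independent of $|U|$, so the probability of this event tends to $1/80$. Hence $W_1\ge b/400$ for small $b$.

Finally, add $b^3|u|^2/2$ to both potentials. This moves all subgradients by at most $b^3$. The quantile maps now have Lipschitz inverses, so both distributions are absolutely continuous. Halving the potentials places them in the unit ball. Given $\varepsilon$, choose $N$ so that $b$ is comparable to a sufficiently small multiple of $\varepsilon^{1/3}$. ∎

### A.3. Proofs of Lemmas A.1, A.2, and A.3

**Proof of Lemma A.1.** Fix $\kappa>\varepsilon/\sqrt{1-\lambda^2}$, and let $u$ maximize
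$$v\mapsto\varphi(\lambda v)/\lambda-\tilde\varphi(v)-\kappa|v|$$
on $B_r$. This function vanishes at $0$, so it suffices to show that $u=0$.

Suppose that $u\neq0$. Put $e=u/|u|$ and take $y\in\partial\varphi(\lambda u)$. Since $\varphi(\lambda v)/\lambda\ge\varphi(\lambda u)/\lambda+\langle y,v-u\rangle$, the point $u$ minimizes the convex function $\tilde\varphi+\kappa|\cdot|-\langle y,\cdot\rangle$ on $B_r$. The normal cone of $B_r$ at $u$ is contained in $\mathbb R_+e$, so
$$y=z+\mu e\qquad\text{with } z\in\partial\tilde\varphi(u)\text{ and }\mu\ge\kappa.$$

By the hypothesis at order $\lambda|u|$, there are $\tilde u$ and $\tilde y\in\partial\tilde\varphi(\tilde u)$ with $|\tilde u|\le\lambda|u|$ and $|\tilde y-y|\le\varepsilon$. Put $w=u-\tilde u\ne0$. Monotonicity gives
$$0\le\langle z-\tilde y,w\rangle\le\varepsilon|w|-\mu\langle e,w\rangle.$$
On the other hand, $|u-w|^2\le\lambda^2|u|^2$ implies
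$$2|u|\langle e,w\rangle\ge(1-\lambda^2)|u|^2+|w|^2\ge2\sqrt{1-\lambda^2}\,|u||w|.$$
Together, these give $\mu\sqrt{1-\lambda^2}\le\varepsilon$, contradicting the choice of $\kappa$. ∎

**Proof of Lemma A.2.** The $\varphi_n$ are uniformly Lipschitz on each $B_\tau$, so every subsequence has a further subsequence converging locally uniformly to a potential $\varphi$. By Lemma A.1, it suffices to show that any such limit has regions $K_\tau$. We work along such a subsequence.

Let $y\in K_s$ and $\tau>s$. There are $u_n\in B_\tau$ and $y_n\in\partial\varphi_n(u_n)$ with $y_n\to y$. Passing to the limit in the subgradient inequality gives $y\in\partial\varphi(B_\tau)$. Letting $\tau\downarrow s$ yields $y\in\partial\varphi(B_s)$.

Conversely, let $y\in\partial\varphi(u)$ with $|u|\le s<\tau<t$. Let $u_n$ minimize $\varphi_n(v)-\langle y,v\rangle+|v-u|^2/2$ over $v\in B_\tau$. The limiting function has the unique minimizer $u$, so $u_n\to u$. For large $n$, the point $u_n$ is interior, and $y+u-u_n\in\partial\varphi_n(u_n)$. Hence $y\in K_t$. Letting $t\downarrow s$ gives $y\in K_s$. ∎

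**Proof of Lemma A.3.** (i) The boundaries $\partial K_\tau$, $0<\tau<1$, partition $\bigcup_\tau K_\tau\setminus\{0\}$. The point of $\partial K_\tau$ with outer normal $\theta$ is $\nabla_vh(\tau,\theta)$. Its derivatives in $\theta$ span $\theta^\perp$, and its derivative in $\tau$ has component $\partial_\tau h>0$ along $\theta$. The inverse function theorem gives (i).

(ii) We use the method of characteristics, together with the classical exponential convexification (Fenchel, 1953). Choose $\tau_0>0$ with $K_\tau=B_{c\tau}$ for $\tau\le2\tau_0$, and fix $\tau_1\in(\tau_0,1)$. The Hessian of $R$ is positive definite on $(\nabla R)^\perp$. By compactness, for large $\kappa$ the function $V=e^{\kappa R}$ has a positive definite Hessian on $\{\tau_0\le R\le\tau_1\}$.

With $G(u)=e^{\kappa|u|}$, consider the system
$$\dot y=\nabla G(u),\qquad\dot u=\nabla V(y),\qquad(y,u)(0)=(c\tau_0\omega,\tau_0\omega),\quad\omega\in\mathcal S_{d-1}.$$
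It conserves $G(u)-V(y)$, so $R(y)=|u|$ along its orbits. On that level set, changing $\kappa$ only changes the time parametrization. While $|u|\le2\tau_0$, the orbits stay in $\{y=cu\}$.

Let $(\delta y,\delta u)$ be the derivative of the solution in any fixed nonzero direction of the parameters $(t,\omega)$. It solves the linearized system, and $\delta y=c\,\delta u\ne0$ at $t=0$. Moreover,
$$\frac d{dt}\langle\delta y,\delta u\rangle=D^2G(\delta u,\delta u)+D^2V(\delta y,\delta y)\ge0.\tag{A.4}$$
For two such derivatives, $\langle\delta_1y,\delta_2u\rangle-\langle\delta_2y,\delta_1u\rangle$ is constant in $t$, and hence zero.

Applied to $(\dot y,\dot u)$, (A.4) shows that $\frac d{dt}V(y)=\langle\dot y,\dot u\rangle$ stays above its positive initial value. Each orbit therefore crosses every level $\tau\in[\tau_0,\tau_1]$ exactly once and transversally, and we may use $(\tau,\omega)$ as parameters.

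By (A.4), $\langle\delta y,\delta u\rangle>0$ throughout, so $\delta u\ne0$. For each $\tau$, the map $\omega\mapsto u/\tau$ is thus a local diffeomorphism of the sphere. It is homotopic to the identity, so it is a covering of degree one, that is, a diffeomorphism.

Let $\tau_1\uparrow1$. The orbits, together with $\{y=cu,\ |u|\le\tau_0\}$, form the graph of a smooth map $y=Q(u)$ on $\mathbb S_d$. The two properties of the linearized system say that $DQ$ is symmetric and positive definite. Hence $Q=\nabla\varphi$ for a smooth potential with $D^2\varphi>0$.

Finally, $R(Q(u))=|u|$. So $Q$ restricts to a local diffeomorphism from $\tau\mathcal S_{d-1}$ to $\partial K_\tau$. Both manifolds are compact and connected, so this restriction is onto. ∎
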